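Claude

*Autonomous unpublished manuscript*

# Mycielski's learning theorem for unbounded functions

## 1 The problem

**1A The question** Draw points independently from a probability measure $\mu$ on a metric space, and watch the nearest neighbour of a point $x$ change as the sample grows. Mycielski proved that the averages of $f$ over these successive nearest neighbours converge to $f(x)$ almost everywhere, provided that $f$ is bounded and measurable and that $\mu$ is atomless and satisfies the density theorem (Mycielski p10; see Fremlin 10, 6D). For arbitrary measurable $f$ this fails even on the unit interval. Problem 8E of Fremlin 10 asks whether, for Lebesgue measure on $[0,1]$, it is enough that $f$ should be integrable.

The answer is yes, and the same is true of every atomless Radon probability measure on $\mathbb R^r$. In general metric spaces the answer is different, even when Lebesgue's differentiation theorem holds, and I determine what replaces integrability there.

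**1B Definitions** (a) Throughout, $(X,\rho)$ is a separable metric space, $\mu$ is a Borel probability measure on $X$, and $\lambda=\mu^{\mathbb N}$. Functions are Borel measurable; nothing is lost by this, since almost every $\omega\in X^{\mathbb N}$ avoids any given negligible set. Write $B(x,\delta)$, $U(x,\delta)$ and $S(x,\delta)$ for the closed ball, open ball and sphere. Let $X_0$ be the set of points of the support of $\mu$ which are not atoms.

(b) A term $\omega(i)$ is a **record** for $x$ if $\rho(x,\omega(i))<\rho(x,\omega(j))$ for every $j<i$. Let $\overline F(\omega{\restriction}n,f)(x)$ be the mean of $f$ over the records among the first $n$ terms. Say that $f$ obeys the **record law** if
$$\lim_{n\to\infty}\overline F(\omega{\restriction}n,f)(x)=f(x)$$
for $(\mu\times\lambda)$-almost every $(x,\omega)\in X_0\times X^{\mathbb N}$.

(c) A **Young function** is a convex, strictly increasing $\Phi:[0,\infty[\,\to[0,\infty[$ with $\Phi(0)=0$ and $\Phi(1)=1$. Write $L^\Phi$ for the linear space of those $f$ with $\int\Phi(c|f|)d\mu<\infty$ for *every* $c>0$.

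The measure $\mu$ **differentiates** a class of functions if, for each $f$ in the class, the mean of $f$ over $B(x,\delta)$ tends to $f(x)$ as $\delta\downarrow0$, for almost every $x$. It has **light spheres** if
$$\liminf_{\delta\downarrow0}\frac{\mu U(x,\delta)}{\mu B(x,\delta)}>0\quad\text{for almost every }x.$$

(d) A set $Q\subseteq X$ has **(Nagata) dimension at most $n$ in $X$, on the scale $s>0$,** if whenever $y\in X$ and $x_0,\dots,x_{n+1}\in Q\cap U(y,s)$ there are $i\ne j$ with
$$\rho(x_i,x_j)\le\max(\rho(x_i,y),\rho(x_j,y)).$$
$X$ is **$\sigma$-finite-dimensional** if it is a countable union of sets, each of finite dimension in $X$ on some scale.

I shall use **Preiss's theorem**: every Borel probability measure on a complete separable $\sigma$-finite-dimensional space differentiates $L^1$ (Preiss 83; a full proof is in Assouad & Quentin de Gromard 06).

**1C Results** (a) If $\mu$ differentiates $L^1$ and has light spheres, every integrable function obeys the record law, even when observed with noise (Theorem 3B). This covers every probability measure on a finite-dimensional normed space (4B). For atomless $\mu$, no weaker condition on the distribution of $f$ will do (3C).

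(b) For every Young function $\Phi$, Theorem 5B identifies the distributions of $f$ for which differentiation of $L^\Phi$, with no other hypothesis, guarantees the record law. Put $h_k=\mu\{2^k<|f|\le2^{k+1}\}$ and $\alpha_k=2^kh_k$. The principal consequences are these.

| If $\mu$ is known only to differentiate | the record law is guaranteed exactly when |
|---|---|
| bounded functions | $f$ is essentially bounded |
| $L^p$, where $1<p<\infty$ | $\sum_k2^kh_k^{1/p}<\infty$, that is, $f\in L^{p,1}$ |
| $L^1$ | $\sum_k\alpha_k(1+\ln^+(1/\alpha_k))<\infty$ |

The last class includes $L\log\log L$ and is smaller than $L^1$. Its necessity is already witnessed by compact spaces of dimension at most 1.

(c) A complete separable space is $\sigma$-finite-dimensional iff the record law holds for every measure, atoms allowed, and every function in this last class (7A). For bounded functions the corresponding statement is false (7B).

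**1D Earlier work** I know Mycielski's note only through Fremlin 10. In $\mathbb R^r$, almost sure pointwise consistency under a first moment is known for several estimates with a smoothing parameter (Algoet & Györfi 99), including $k_n$-nearest-neighbour means for suitable $k_n$ (Walk 08). These results do not cover $\overline F$, which has no parameter and uses on average at most $1+\ln n$ points. Pestov 25 shows that, among complete separable spaces, the $\sigma$-finite-dimensional ones are those on which the $k$-nearest-neighbour classifier is universally consistent. For $k$-nearest-neighbour regression with unbounded responses in metric spaces, see Györfi, Pestov, Walk & Weiss 26.

Several tools are borrowed. Lemma 2D is a version of the theorem of Nikishin 70. Lemma 3A deduces from differentiation alone the kind of inequality which in Euclidean space comes from the cones of Stone 77. Lemma 4A follows ideas of Hochman 10. The expression $\alpha\ln(1/\alpha)$ is familiar from the addition of weak-type estimates in Stein & Weiss 69. Small sets lying unusually close to many points appear in Fremlin 10, 1D and 7B, and the tree in 7A below is the one used by Preiss and Pestov.

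## 2 General remarks

**2A The record process** Set $m(x,y)=\mu B(x,\rho(x,y))$, and fix $x\in X_0$. Almost every $\omega$ avoids $x$ and enters every ball about it. So the records form an infinite sequence $Y_1,Y_2,\dots$, with $R_j=\rho(x,Y_j)$ decreasing to 0, and the record law concerns the means $\frac1n\sum_{j=1}^nf(Y_j)$. Put $U(x,R_0)=X$. Parts (a)–(d) below are standard in the theory of record values (compare Shorrock 72).

(a) Given the first $j-1$ records, $Y_j$ is distributed according to $\mu$ conditioned on $U(x,R_{j-1})$. This is the strong Markov property.

(b) Given that $\omega(i)=y$, this term is a record with probability $(1-m(x,y))^i$. Summing over $i$, we get
$$\mathbb E\sum_jg(Y_j)=\int\frac{g(y)}{m(x,y)}\,\mu(dy)\quad\text{for }g\ge0.$$

(c) The set $\{y:m(x,y)\le t\}$ is an increasing union of balls of measure at most $t$, so has measure at most $t$. By (b), for $0<w\le1$ the expected number of $j$ with $m(x,Y_j)\ge w$ is therefore at most $\int_0^1\min(1/t,1/w)dt=1+\ln(1/w)$.

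(d) Suppose that $\delta_1>\delta_2>\dots>0$, that $Z_k\subseteq S(x,\delta_k)$ are Borel sets, and that $\sum_k\mu Z_k/\mu B(x,\delta_k)=\infty$. Then almost surely infinitely many $Z_k$ contain a record.

Indeed, the first term of $\omega$ in $B(x,\delta_k)$ is a record, and lies in $Z_k$ with probability $\mu Z_k/\mu B(x,\delta_k)$. This event depends only on the times at which $\omega$ visits $B(x,\delta_{k+1})$ and on the terms outside that ball. It is thus independent of the subsequence of terms inside the ball, which determines all the later events. So the Borel–Cantelli lemma applies.

(e) If $\limsup_j|f(Y_j)|/j>0$, the means have no finite limit. I will then say that they **diverge**.

(f) For every real $t$, $\sum_{j\ge1}\min(1,t^2/j^2)\le\int_0^\infty\min(1,t^2/s^2)ds=2|t|$.

**2B Labels** To allow for noise, let the pairs $(\omega(i),\eta_i)$ be independent and identically distributed in $X\times\mathbb R$, with $\mathbb E|\eta_0|<\infty$. Let $\nu_y$ be the conditional distribution of $\eta_0$ given $\omega(0)=y$, and set
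$$f(y)=\int t\,\nu_y(dt),\qquad f_k(y)=\int_{|t|>k}|t|\,\nu_y(dt)\quad(k\in\mathbb N).$$
Write $W_j$ for the label of $Y_j$, and $\mathcal F_j$ for the $\sigma$-algebra generated by the first $j$ labelled records. Then 2Aa and 2Ab hold for the pairs $(Y_j,W_j)$, with $\nu_y(dt)\mu(dy)$ in place of $\mu(dy)$. The record law is the case $\eta_i=f(\omega(i))$.

**2C Lemma** Let $x\in X_0$ be such that $f_0(x)<\infty$ and the means of $f$ and of every $f_k$ over $B(x,\delta)$ converge to their values at $x$. If
$$\sum_j\min(1,W_j^2/j^2)<\infty\quad\text{almost surely,}\tag{1}$$
then $\frac1n\sum_{j=1}^nW_j\to f(x)$ almost surely.

**proof** Put $\xi_j=\min(1,W_j^2/j^2)$. If we stop when the partial sums of $\sum\xi_j$ first exceed $a$, the stopped sum of the $\mathbb E(\xi_j|\mathcal F_{j-1})$ has expectation at most $a+1$. As $a$ is arbitrary, $\sum_j\mathbb E(\xi_j|\mathcal F_{j-1})$ is almost surely finite.

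Let $W_j'=W_j$ if $|W_j|\le j$, and $W_j'=0$ otherwise. By (1), $W_j'=W_j$ eventually. The martingale with increments $(W_j'-\mathbb E(W_j'|\mathcal F_{j-1}))/j$ has almost surely summable conditional variances, so converges almost surely. By Kronecker's lemma, it remains only to show that $\mathbb E(W_j'|\mathcal F_{j-1})\to f(x)$.

For $j\ge k$, this conditional expectation differs from the mean of $f$ over $U(x,R_{j-1})$ by at most the mean of $f_k$ over the same ball. Open balls are increasing unions of closed balls, so these two means tend to $f(x)$ and $f_k(x)$. Finally, $f_k(x)\to0$ as $k\to\infty$. ∎

**2D Lemma** For $g\ge0$ and $x$ in the support of $\mu$, let $Mg(x)$ be the supremum of the means of $g$ over the balls $B(x,\delta)$, $\delta>0$. Suppose that $\mu$ differentiates $L^\Phi$, and that $\epsilon>0$. Then there are $C\ge1$ and a Borel subset $Q$ of the support, with $\mu Q\ge1-\epsilon$, such that
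$$\mu(Q\cap\{Mg>1\})\le C\int\Phi(Cg)\,d\mu\quad\text{for every }g\ge0.$$

**proof** (a) Rational radii suffice in the definition, so $Mg$ is Borel measurable. I claim that there is a $C\ge1$ such that $\mu\{Mg>1\}\le\epsilon$ whenever $\int\Phi(Cg)\le1/C$.

If not, choose $g_k$ with $\int\Phi(4^kg_k)\le4^{-k}$ and $\mu\{Mg_k>1\}>\epsilon$. By monotone convergence we may take each $g_k$ bounded. Then $g=\sup_k2^kg_k$ belongs to $L^\Phi$, while $Mg=\infty$ on a set of measure at least $\epsilon$. But $g$ is integrable, so $Mg$ is finite wherever the means of $g$ have a finite limit, which is almost everywhere. This proves the claim.

(b) Call a non-negligible Borel set $D$ *cheap* if there is a $g\ge0$ with $Mg>1$ on $D$ and $C\int\Phi(Cg)\le\mu D$. Take a maximal disjoint family of cheap sets; it is countable. The supremum $g$ of their witnesses has $\int\Phi(Cg)\le1/C$, so their union has measure at most $\epsilon$.

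Let $Q$ be the rest of the support. For any $g\ge0$ the set $Q\cap\{Mg>1\}$ is not cheap, and the inequality follows. ∎

**2E Lemma** Let $\mu$ be atomless and $\nu$ a probability distribution on $\mathbb R$. For $k\ge1$ set
$$h_k=\nu\{t:2^k<|t|\le2^{k+1}\},\tag{2}$$
and let $H_k\subseteq X$ be Borel sets with $\mu H_k\le h_k$. Then there is an $f$ with distribution $\nu$ such that $|f|>2^k$ almost everywhere on $H_k$, for every $k$.

**proof** Enlarge the disjoint sets $H_k\setminus\bigcup_{l>k}H_l$ to disjoint sets $D_k$ of measure $h_k$. As $\mu$ is atomless, there is an $f$ with distribution $\nu$ such that $2^k<|f|\le2^{k+1}$ on $D_k$. Since $\sum_lh_l<\infty$, almost every point of $H_k$ belongs to $D_l$ for some $l\ge k$. ∎

## 3 Integrable functions

By 2Ac, $\{y:m(x,y)\le t\}$ is always small. The main step is a similar bound with the variables exchanged.

**3A Lemma** Suppose that $\mu$ differentiates $L^1$, and that $\epsilon>0$. Then there are a constant $C$ and a Borel set $Q$ with $\mu Q\ge1-\epsilon$ such that
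$$\mu\{x\in Q:m(x,y)\le t\}\le Ct$$
for every $t>0$ and every $y$ in the support of $\mu$.

**proof** By 2D we have $Q$ and $C$ such that $\mu(Q\cap\{Mg>1\})\le C\int g$ for all $g\ge0$. Take $t'>t$, and set $g_\delta=t'\chi B(y,\delta)/\mu B(y,\delta)$.

Suppose that $x\in Q$ and $m(x,y)\le t$. The ball $B(x,\rho(x,y)+\delta)$ includes $B(y,\delta)$, and for all small $\delta$ has measure less than $t'$. So $Mg_\delta(x)>1$ for all small $\delta$. By Fatou's lemma, the set of such $x$ has measure at most $Ct'$. Let $t'\downarrow t$. ∎

**3B Theorem** Suppose that $\mu$ differentiates $L^1$, and that either $\mu$ has light spheres or $\rho$ is an ultrametric. Then every integrable function obeys the record law. More generally, in the setting of 2B, $\frac1n\sum_{j=1}^nW_j\to f(x)$ almost surely, for almost every $x\in X_0$.

**proof** By 2C, it is enough to prove (1) for almost every $x\in X_0$.

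(a) Put $\ell(x,y)=1+\ln(1/m(x,y))$, and take $Q$ and $C$ from 3A. Let $y$ be in the support and let $k\ge1$. The set of $x\in Q$ with $k\le\ell(x,y)<k+1$ has measure at most $Ce^{1-k}$, and $1/m(x,y)\le e^k$ on it. These sets cover almost all of $Q\cap X_0$. So, by 2Af,
$$\int_{Q\cap X_0}\frac{\min(1,t^2/\ell(x,y)^2)}{m(x,y)}\,\mu(dx)\le eC\sum_{k\ge1}\min(1,t^2/k^2)\le2eC|t|.$$
Integrating with respect to $\nu_y(dt)\mu(dy)$ and using 2Ab,
$$\int_{Q\cap X_0}\mathbb E\sum_j\min\Big(1,\frac{W_j^2}{\ell(x,Y_j)^2}\Big)\mu(dx)\le2eC\,\mathbb E|\eta_0|.$$
As $\epsilon$ is arbitrary, the series on the left converges almost surely for almost every $x\in X_0$.

(b) Suppose that $\mu$ has light spheres. By (a), (1) will follow if $\ell(x,Y_j)=O(j)$ almost surely. Set
$$m_j=m(x,Y_j),\qquad u_j=\mu U(x,R_j),\qquad V_j=m_j/u_{j-1}.$$
By 2Aa and 2Ac, $\Pr(V_j\le t|\mathcal F_{j-1})\le t$, so $\mathbb E(V_j^{-1/2}|\mathcal F_{j-1})\le2$. Hence
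$$\Pr(V_1\cdots V_j<e^{-2j})\le(2/e)^j,$$
and almost surely $V_1\cdots V_j\ge e^{-2j}$ for all large $j$.

At a point $x$ where the spheres are light, $\gamma=\inf_{i\ge1}u_i/m_i$ is almost surely positive. So for all large $j$
$$m_j=V_1\cdots V_j\prod_{1\le i<j}\frac{u_i}{m_i}\ge(\gamma e^{-2})^j,$$
as required.

(c) Suppose instead that $\rho$ is an ultrametric. Let $p_j(x,y)$ be the sum, over $i\ge0$, of the probability that the first $i$ terms of $\omega$ avoid $B(x,\rho(x,y))$ and include exactly $j-1$ records for $x$. This is the density of the $j$th record for $x$, so $\int p_j(x,y)\mu(dy)\le1$ for every $x$.

Now $B(x,\rho(x,y))=B(y,\rho(x,y))$, and each point outside this ball is equidistant from $x$ and $y$. So $p_j$ is symmetric, and
$$\int_{X_0}\mathbb E\sum_j\min(1,W_j^2/j^2)\,\mu(dx)\le\sum_j\mathbb E\min(1,\eta_0^2/j^2)\le2\,\mathbb E|\eta_0|.\qquad∎$$

**Remark** The theorem applies to every doubling measure, and to every measure with negligible spheres on a complete $\sigma$-finite-dimensional space.

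**3C Proposition** Let $\mu$ be atomless, and let $\nu$ be a distribution with $\int|t|\,\nu(dt)=\infty$. Then there is an $f$ with distribution $\nu$ whose record means diverge for almost every $(x,\omega)$.

**proof** With $h_k$ as in (2), $\sum_k2^kh_k=\infty$. For each $k$ with $h_k>0$, take a countable Borel partition of $X$ into sets of measure at most $2^{-k}h_k$. Make their diameters so small that $Y_1,\dots,Y_{2^k}$ lie in different members, except on a set of $(x,\omega)$ of measure at most $2^{-k}$.

Let $H_k$ be the union of a random subfamily, each member being chosen with probability $h_k/2$, all choices being independent. By Chebyshev's inequality, $\mu H_k>h_k$ with probability at most $2^{1-k}$.

For almost every $(x,\omega)$, consider the events that $H_k$ contains some $Y_j$ with $2^{k-1}<j\le2^k$. They are independent, and for large $k$ have probabilities $1-(1-h_k/2)^{2^{k-1}}$, whose sum is infinite.

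By Fubini's theorem we can fix the $H_k$ so that $\mu H_k\le h_k$ for all large $k$, and infinitely many of these events occur for almost every $(x,\omega)$. Discard the finitely many oversized $H_k$ and apply 2E. Then $|f(Y_j)|>j$ infinitely often. ∎

## 4 Finite-dimensional normed spaces

**4A Lemma** Let $X$ be a finite-dimensional normed space. Then $\mu$ differentiates $L^1$, and $\mu S(x,\delta)/\mu B(x,\delta)\to0$ as $\delta\downarrow0$ for almost every $x$.

**proof** (a) Choose $n$ such that any $n$ unit vectors include two at distance less than 1. If $u$, $u'$ are such a pair and $\delta\ge\delta'>0$, then
$$\|\delta u-\delta'u'\|\le\delta-\delta'+\delta'\|u-u'\|<\delta.$$
So any $n$ non-zero vectors include two, $v$ and $v'$, with
$$\|v-v'\|<\max(\|v\|,\|v'\|).\tag{3}$$
In particular $X$ has finite dimension in the sense of 1Bd, and $\mu$ differentiates $L^1$.

(b) Let $A_0$ be the set of points of the support at which $\limsup_{\delta\downarrow0}\mu S(x,\delta)/\mu B(x,\delta)>0$. It is analytic, therefore $\mu$-measurable. Suppose that it is not negligible.

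Given a non-negligible measurable $A_k\subseteq A_0$, take a density point $x_k\in A_k$. There is a $\delta_k>0$ with
$$\mu S(x_k,\delta_k)>\mu(B(x_k,\delta_k)\setminus A_k),$$
so $A_{k+1}=A_k\cap S(x_k,\delta_k)$ is again non-negligible.

Take $z\in A_n$. For $k<l<n$ we have $\|x_k-z\|=\delta_k=\|x_k-x_l\|$. We could have chosen the $\delta_k$ to be decreasing, and then the $n$ vectors $x_k-z$ contradict (3). ∎

**4B Theorem** For any Borel probability measure on a finite-dimensional normed space, every integrable function obeys the record law. In particular, Problem 8E of Fremlin 10 has a positive answer.

**proof** By 4A, the hypotheses of 3B are satisfied. ∎

**4C Corollary** Let $(\omega(i),\eta_i)$ be independent and identically distributed in $\mathbb R^r\times\mathbb R$, with $\mathbb E|\eta_0|<\infty$. Average the $\eta_i$ over those $i<n$ for which $\omega(i)$ is a record for $x$ or is equal to $x$. For $\mu$-almost every $x$, these averages converge almost surely to $\mathbb E(\eta_0|\omega(0)=x)$.

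**proof** On $X_0$ use 4A and 3B. An atom has only finitely many records, and there the ordinary strong law applies. ∎

## 5 What differentiation alone implies

**5A Definition** Let $\Phi$ be a Young function and $\nu$ a distribution on $\mathbb R$, with $h_k$ as in (2). Call $\nu$ **$\Phi$-admissible** if
$$\sum_{k\ge1}\int_0^1\min\big(1,\;h_k\Phi(c2^k/u)\big)\,du<\infty\quad\text{for every }c\ge1.\tag{4}$$

**5B Theorem** Let $\Phi$ be a Young function and $\nu$ a distribution on $\mathbb R$.

(a) If $\nu$ is $\Phi$-admissible and $\mu$ differentiates $L^\Phi$, every function with distribution $\nu$ obeys the record law.

(b) If $\nu$ is not $\Phi$-admissible, there are a compact metric space, an atomless probability measure on it which differentiates $L^\Phi$, and a function with distribution $\nu$ whose record means diverge for almost every $(x,\omega)$. When $\Phi(t)=t$, the space can be taken to have dimension at most 1 on every scale.

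**proof of (a)** Let $f$ have distribution $\nu$. By (4), $\sum_kh_k\Phi(c2^k)$ is finite for every $c$. So $f$ and the functions $f_k$ of 2B belong to $L^\Phi$, and again we need only check (1).

Put $D_k=\{2^k<|f|\le2^{k+1}\}$. With $Q$ and $C$ from 2D,
$$\begin{aligned}\int_Q\min(1,2^kM\chi D_k)\,d\mu&=\int_0^1\mu\big(Q\cap\{M(2^ku^{-1}\chi D_k)>1\}\big)\,du\\&\le C\int_0^1\min\big(1,h_k\Phi(C2^k/u)\big)\,du.\end{aligned}$$
Hence $\sum_k2^kM\chi D_k$ is finite almost everywhere.

By 2Aa, $\Pr(Y_j\in D_k)\le M\chi D_k(x)$ for every $j$. So 2Af gives
$$\mathbb E\sum_j\min(1,f(Y_j)^2/j^2)\le4+\sum_k2^{k+2}M\chi D_k(x)<\infty$$
for almost every $x\in X_0$. ∎

Part (b) occupies §6.

**5C Special cases** These give the table in 1Cb.

(a) For $1<p<\infty$, the integral $\int_0^1\min(1,a/u^p)du$ lies between $\min(1,a^{1/p})$ and $\frac p{p-1}a^{1/p}$. So for $\Phi(t)=t^p$, admissibility means that $\sum_k2^kh_k^{1/p}<\infty$.

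(b) For $0<a\le1$, $\int_0^1\min(1,a/u)du=a(1+\ln(1/a))$. So for $\Phi(t)=t$, admissibility means that
$$\sum_k\alpha_k\big(1+\ln^+(1/\alpha_k)\big)<\infty,\quad\text{where }\alpha_k=2^kh_k.\tag{5}$$
Since $\alpha\ln^+(1/\alpha)\le2\alpha\ln k+k^{-2}$, this holds if $\int|t|\ln\ln(e^e+|t|)\,\nu(dt)<\infty$.

The iterated logarithm cannot be replaced by any non-decreasing $\psi\ge1$ with $\psi(t)=o(\ln\ln t)$. To see this, choose integers $n_l$, for $l\ge1$, with $n_{l+1}\ge2n_l$ and $\psi(2^{2n_l+1})\le2^{-l}\ln n_l$. Take $\nu$ with $\alpha_k=1/(n_l\ln n_l)$ for $n_l<k\le2n_l$, and $\alpha_k=0$ for other $k$. Then $\int|t|\psi(|t|)\,\nu(dt)$ is finite, while each block contributes at least 1 to (5).

(c) If $\nu$ has unbounded support, there is a Young function with $h_k\Phi(2^k)\ge1$ for infinitely many $k$. Then (4) fails, and the measure in 5Bb differentiates all bounded functions. So under Mycielski's own hypothesis, boundedness cannot be replaced by any weaker condition on the distribution. Its sufficiency is contained in 2C.

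## 6 The construction

Here I prove 5Bb. At the $k$th stage a small set $H_k$ will be visible from each point during about $2^k$ consecutive scales. Points of different types see it at different scales, and ties in the distance allow each point to pass the other scales in few steps.

**6A The space** Fix $c\ge1$ for which the series (4) diverges. Replacing $h_k$ by $\min(h_k,1/\Phi(c2^k))$ does not change its terms, so we may suppose that $h_k\le2^{-k}$. Let $K$ be the infinite set $\{k:h_k>0\}$.

(a) Fix $k\in K$, and write $h$ for $h_k$. For $1\le i\le k$ set
$$s_i=2^{-i}/h\ge1,\qquad d_i=1/\Phi^{-1}(s_i)\le1,\qquad a_i=\lfloor\log_2(s_id_i)\rfloor.$$
Because $\Phi(t)/t$ is non-decreasing, $a_1\ge\dots\ge a_k\ge0$. Also
$$\tfrac12d_i<2^{i+a_i}h\le d_i.\tag{6}$$
Put $b_i=a_1+(i-1)2^k$ for $1\le i\le k+1$, and
$$X_k=\{1,\dots,k,*\}\times\{0,1\}^{b_{k+1}}.$$

A point $(i,w)$ has **type** $i$ and **word** $w$. Give $X_k$ the probability measure under which these are independent and the word is uniformly distributed. Type $*$ has weight $h$, and the other types have weights $q_i$ proportional to $2^{-i}$. Then $2^{-i}\le q_i\le2^{1-i}$, so
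$$q_i+\dots+q_k\le4\cdot2^{-i}.\tag{7}$$

(b) Let $(i,w)$ and $(j,w')$ be distinct points of $X_k$, and let $n$ be the length of the longest common initial segment of $w$ and $w'$. Define their **closeness** $\kappa$ by symmetry and the rules
$$\kappa=\begin{cases}\min(n,b_{i+1})&\text{if }i<j\le k,\\ \max(b_i,\min(n,b_{i+1}))&\text{if }i=j\le k,\\ \min(n+a_i,b_{i+1})&\text{if }i\le k,\ j=*,\\ n&\text{if }i=j=*.\end{cases}$$

(c) Let $X=\prod_{k\in K}X_k$, with the product measure $\mu$, which is atomless. If $x$ and $y$ first differ at the coordinate $k$, set
$$\rho(x,y)=4^{-k}\big(1+2^{-\kappa(x(k),y(k))}\big).$$
In any triangle, either all three sides lie in one interval $]4^{-k},2\cdot4^{-k}]$, or two sides are equal and the third is shorter. So $\rho$ is a metric, and it induces the compact product topology.

Let $H_k$ be the set of $x$ for which $x(k)$ has type $*$. Then $\mu H_k=h_k$, so almost every point lies in only finitely many $H_k$.

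(d) Define $\kappa_0$ and $\rho_0$ in the same way, but omit the summand $a_i$ from the third rule. Then $\rho\le\rho_0$. If $\Phi(t)=t$, every $a_i$ is zero and $\rho=\rho_0$.

**6B Lemma** $(X,\rho_0)$ has dimension at most 1 on every scale.

**proof** Take $y,x_0,x_1,x_2\in X$; we may suppose that no $x_i$ is $y$. If two of the $x_i$ first differ from $y$ at different coordinates, or at the same coordinate and with the same value there, that pair satisfies the inequality of 1Bd.

Otherwise we have distinct $z,z_0,z_1,z_2$ in some $X_k$, and need a pair with
$$\kappa_0(z_i,z_j)\ge\min(\kappa_0(z_i,z),\kappa_0(z_j,z)).$$
Let $\kappa_1$ be obtained from $\kappa_0$ by omitting the maximum with $b_i$ from the second rule. It is the minimum of $n$ and of a bound attached to each of the two points, so it satisfies the displayed inequality for all triples. Moreover $\kappa_0\ge\kappa_1$, with equality for points of different types. So any pair whose types both differ from the type of $z$ will serve.

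Within a single type, $\kappa_0$ is the maximum of $\kappa_1$ and a constant. So any pair which both have the type of $z$ will also serve. One of these two kinds of pair must occur. ∎

**6C Lemma** On $(X,\rho)$, $\mu$ differentiates $L^\Phi$.

**proof** (a) Fix $k_0$, and put $E=X\setminus\bigcup_{k\ge k_0}H_k$. It is enough to deal with almost every $x\in E$. A small closed ball about $x$ has the form
$$B=\{y\in\Gamma:\ y(k)=x(k)\text{ or }\kappa(x(k),y(k))\ge t\}.\tag{8}$$
Here $k\ge k_0$, the cylinder $\Gamma$ consists of the points agreeing with $x$ before $k$, $x(k)=(i,w)$, and $0\le t\le b_{i+1}$. As the radius tends to 0, $k$ tends to infinity.

The $\rho_0$-ball $B_0$ with the same centre and radius satisfies $B_0\subseteq B\subseteq B_0\cup H_k$. So for $f\in L^\Phi$,
$$\frac1{\mu B}\int_B|f-f(x)|\le\frac1{\mu B_0}\int_{B_0}|f-f(x)|+\frac{1+|f(x)|}{\mu B}\int_{B\cap H_k}(1+|f|).$$
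The first term tends to 0 almost everywhere, by 6B and Preiss's theorem applied to the functions $|f-q|$ with $q$ rational.

For the second term it is enough to show that, for each $g\ge0$ in $L^\Phi$ and almost every $x\in E$,
$$\int_{B\cap H_k}g\le\mu B\tag{9}$$
for all small balls about $x$. We can then take $g$ to be any integer multiple of $1+|f|$.

(b) Fix $k$ and $\Gamma$. Let $G_n(w)$ be the mean of $\Phi(g)$ over those points of $\Gamma\cap H_k$ whose $k$th word agrees with $w$ in its first $n$ places. For uniformly distributed $w$ this is a martingale in $n$.

Suppose that (9) fails for the ball (8). There are two cases.

(i) *If $t\le b_i$,* then $B$ contains every point of $\Gamma$ whose $k$th coordinate has type $i$. So $\mu(\Gamma\cap H_k)\le2^ih\,\mu B\le d_i\,\mu B$. The mean of $g$ over $\Gamma\cap H_k$ thus exceeds $1/d_i$, and Jensen's inequality gives $G_0>s_i$.

(ii) *If $t>b_i$,* then $B\cap H_k$ is the set used to define $G_{t-a_i}(w)$. Its measure is $2^{a_i-t}h\,\mu\Gamma$, while $\mu B\ge2^{-i-t}\mu\Gamma$. By (6), $\mu(B\cap H_k)\le d_i\,\mu B$, and as before $G_{t-a_i}(w)>s_i$.

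(c) In case (i), $2^{-i}<hG_0$. By (7), the types satisfying this have total weight at most $4hG_0$.

For case (ii), the intervals $I_i=\,]b_i-a_i,\,b_{i+1}-a_i]$ are disjoint and in increasing order, because the $a_i$ do not increase. Let $\sigma(w)$ be the first $n$, if there is one, which belongs to some $I_l$ and has $G_n(w)>s_l$. This is a stopping time.

With the word $w$, case (ii) can occur only if $\sigma(w)$ exists, and then only for types $i\ge l$. Their total weight is at most $4\cdot2^{-l}\le4hG_{\sigma(w)}(w)$. By optional stopping, the mean of this quantity, counted as 0 where $\sigma$ is undefined, is at most $4hG_0$.

Thus the set of $x\in\Gamma\setminus H_k$ for which (9) fails for some $t$ has measure at most
$$8hG_0\,\mu\Gamma=8\int_{\Gamma\cap H_k}\Phi(g).$$

(d) Let $k\ge k_0$ vary, and let $\Gamma$ run over the corresponding cylinders which meet $E$. The sets $\Gamma\cap H_k$ are disjoint, since for a point of such a set $k$ is the first index from $k_0$ onwards with type $*$. So the bounds in (c) sum to at most $8\int\Phi(g)<\infty$. The Borel–Cantelli lemma gives (9). ∎

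**6D Proof of 5Bb** Say that a record for $x$ has **level** $k$ if it first differs from $x$ at the coordinate $k$.

(a) *For almost every $(x,\omega)$, there are infinitely many $k$ for which a record of level $k$ lies in $H_k$.*

Suppose that $x(k)$ has type $i\le k$, and that $b_i<t<b_{i+1}$. By (6) and (7), the ball (8) has measure at most $5\cdot2^{-i-t}\mu\Gamma$. The points of $\Gamma\cap H_k$ at closeness exactly $t$ form a set of measure $2^{a_i-t-1}h\,\mu\Gamma$. The ratio of the second measure to the first is at least $d_i/20$. Summing over the $2^k-1$ values of $t$ gives at least $2^kd_i/40$.

Set $\xi_k(x)=\min(1,2^kd_i)$, with $\xi_k=0$ on $H_k$. Calculating the area of $\{(u,v)\in[0,1]^2:v\le h\Phi(c2^k/u)\}$ in both orders,
$$\begin{aligned}\int_0^1\min\big(1,h\Phi(c2^k/u)\big)du&=\int_0^1\min\Big(1,\frac{c2^k}{\Phi^{-1}(v/h)}\Big)dv\\&\le2^{-k}+c\sum_{i=1}^k2^{-i}\min(1,2^kd_i)\\&\le2^{-k}+c\int\xi_k\,d\mu.\end{aligned}$$
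So $\sum_k\int\xi_k\,d\mu=\infty$. The $\xi_k$ are independent and take values in $[0,1]$, so $\sum_k\xi_k=\infty$ almost everywhere. Now apply 2Ad.

(b) *For almost every $(x,\omega)$, a record $Y_j$ of sufficiently large level $k$ has $j\le2^{k+3}$.*

Suppose that $x(k)$ has type $i\le k$. Records lie at different distances from $x$, so at most $2^k$ records of level $k$ have closeness greater than $b_i$. Any other record $y$ of level $k$ lies in $\Gamma$ and has $m(x,y)\ge q_i\,\mu\Gamma$. By 2Ab, the expected number of these is at most $1/q_i$, and the integral of this bound over $x\notin H_k$ is $k$.

Since $\sum_kk2^{-k}<\infty$, for almost every $(x,\omega)$ there are at most $2^{k+1}$ records of level $k$ for all large $k$. Every level has finitely many records, and the levels do not decrease along the sequence. The assertion follows.

(c) Take $f$ from 2E, with distribution $\nu$ and $|f|>2^k$ almost everywhere on each $H_k$. By (a) and (b), $|f(Y_j)|\ge j/8$ infinitely often, for almost every $(x,\omega)$. So the record means diverge. The other assertions of 5Bb are 6B and 6C. ∎

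## 7 Spaces on which every measure behaves well

**7A Theorem** For a complete separable metric space $X$, the following are equivalent:

(i) $X$ is $\sigma$-finite-dimensional;

(ii) for every Borel probability measure $\mu$ on $X$, every function satisfying (5) obeys the record law;

(iii) for every Borel probability measure $\mu$ on $X$, every function in $\bigcap_{p<\infty}L^p(\mu)$ obeys the record law.

Here $\mu$ may have atoms, though convergence is asked for only at non-atoms.

**proof** Preiss's theorem and 5Ba give (i)⇒(ii), and 5Cb gives (ii)⇒(iii). Suppose that (i) is false.

(a) Let $G$ be the union of all open sets which are countable unions of sets of finite dimension in $X$. By separability, $G$ is itself such a union. So $Z=X\setminus G$ is non-empty, and no non-empty relatively open subset of $Z$ has finite dimension in $X$ on any scale.

Let $V$ be an open ball centred in $Z$, and let $k\ge2$. Applying the last remark to a smaller concentric ball, we find $y\in V$ and $2^k-1$ points $x_i\in Z\cap V$ with
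$$\rho(x_i,x_j)>\max(\rho(x_i,y),\rho(x_j,y))\quad\text{for }i\ne j.$$
In particular no $x_i$ is $y$. Call $y$ the *hub* of $V$. Choose open balls about the $x_i$, the *children* of $V$, with radii at most $2^{-k}$ and so small that

(α) every point of a child is nearer to $y$ than to any point of another child;

(β) the diameter of each child is less than its distance from $y$, from the other children and from $X\setminus V$.

(b) Start with one ball of generation 2, and apply (a), with the value $k$, to each ball of generation $k$. Descend this tree at random, choosing uniformly among the hub and the children, and stopping if the hub is chosen. By completeness, an infinite descent converges to a point.

Let $\mu$ be the distribution of the outcome. Each hub of generation $k$, and each ball of generation $k+1$, has measure $w_k=2^{-(2+\dots+k)}$. The set $P$ of limits of infinite descents is included in $X_0$, and has measure $\prod_{k\ge2}(1-2^{-k})>0$.

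Let $f$ be $k^4$ at the hubs of generation $k$, and 0 elsewhere. These hubs have total measure at most $2^{-k}$, so $f$ belongs to every $L^p$ with $p<\infty$.

(c) Take $x\in P$, and let $y_k$ be the hub of the ball of generation $k$ which contains $x$. By (α) and (β), the distances $\rho(x,y_k)$ decrease strictly, and $w_k\le m(x,y_k)\le2w_k$ for $k\ge3$. By 2Ad, almost surely infinitely many $y_k$ are records.

By 2Ac, the number of $j$ with $m(x,Y_j)\ge w_k$ has expectation at most $k^2$. So almost surely it is at most $k^4$ for all large $k$. Thus $f(Y_j)\ge j$ infinitely often, and (iii) is false. ∎

**7B Example** There is a compact metric space which is not $\sigma$-finite-dimensional, but on which every bounded function obeys the record law for every Borel probability measure.

By Pestov 25, the $k$-nearest-neighbour classifier is not universally consistent on such a space.

**proof** (a) Construct a Cantor set $P\subseteq[0,1]$ from closed intervals, starting with $[0,1]$ as generation 0. Each interval of generation $k$ has length $l_k$ and has $k+2$ children. Arrange that $l_{k+1}\le l_k/4$, and that the gaps between the children are longer than $l_{k+1}$.

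For each interval $I$ of the construction add a new point $y_I$, and let $X$ be the resulting set. Put $N_I=(P\cap I)\cup\{y_J:J\subseteq I\}$. Let $\pi:X\to[0,1]$ be the identity on $P$, with $\pi y_I=\min I$.

For distinct $x,y\in X$, let $I$ be the smallest interval with $x,y\in N_I$, and let $k$ be its generation. Set
$$\rho(x,y)=\begin{cases}4^{-k}&\text{if }y_I\in\{x,y\},\\ \phi(|\pi x-\pi y|)&\text{otherwise,}\end{cases}$$
where $\phi(0)=0$ and $\phi(t)=4^{-k}(1+t/l_k)$ for $l_{k+1}<t\le l_k$. The function $\phi$ is strictly increasing.

To check the triangle inequality, take three points whose smallest common $N_I$ has generation $k$. If no two belong to the same child, all their distances lie in $[4^{-k},2\cdot4^{-k}]$. Otherwise two of them, $x$ and $x'$, first separate at a generation $k'>k$. Then $\rho(x,x')$ is the shortest side, and the other two differ by at most $4^{-k}l_{k'}/l_k\le4^{-k'}\le\rho(x,x')$.

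The space is compact because the tree is finitely branching, and the points $y_I$ are isolated.

(b) If $X$ is covered by countably many sets, Baire's theorem shows that one of them, $Q$, has $Q\cap P$ dense in some $P\cap I$. For each $J\subseteq I$, of generation $k$ say, choose a point of $Q\cap P$ in each child of $J$. These $k+2$ points are at distance $4^{-k}$ from $y_J$, and further than that from each other. So $Q$ has finite dimension on no scale.

(c) Let $\mu$ be given, and let $f$ be bounded. Let $A$ be the countable set consisting of the $y_I$ and the atoms of $\mu$. Let $\mu_a$ and $\mu_c$ be the images under $\pi$ of the parts of $\mu$ on $A$ and off $A$. They are mutually singular, and $X_0\subseteq X\setminus A$. By differentiation on the line, for almost every $x\in X_0$,
$$\frac1{\mu_cV}\Big(\mu_aV+\int_V|f-f(x)|\,d\mu_c\Big)\to0\tag{10}$$
as $V$ shrinks through intervals centred at $x$.

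Fix such an $x$. Taking $V=[x-l_k,x+l_k]$, we see that
$$\mu(A\cap N_I)/\mu N_I\to0\quad\text{as }I\text{ shrinks to }x.\tag{11}$$

Call $y_I$ an *ancestor* if $x\in I$, and let $\zeta_j$ be the indicator of the event that $Y_j$ is an ancestor. Every other point $y$ has $\rho(x,y)=\phi(|x-\pi y|)$. So 2Aa and (10) show that
$$\mathbb E\big((1-\zeta_j)|f(Y_j)-f(x)|\;\big|\;\mathcal F_{j-1}\big)\to0.$$
By the strong law for bounded martingale differences, it remains to prove that $\frac1n\sum_{j\le n}\zeta_j\to0$ almost surely.

(d) Fix $L\ge1$. If $Y_j$ is the ancestor $y_I$, then $U(x,R_j)=N_J$, where $J$ is the child of $I$ containing $x$. The later records are then those of a fresh sample from $\mu$ conditioned on $N_J$.

For fixed $n$, the first $n$ terms of this sample avoid $A$ with probability tending to 1 as $J$ shrinks, by (11). Given that they do, their distances from $x$ are independent with a common atomless distribution. They therefore include at least $L$ records with a probability which depends only on $n$ and $L$, and tends to 1 as $n\to\infty$.

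Consequently, if $\zeta_j'=\zeta_j\max(\zeta_{j+1},\dots,\zeta_{j+L})$, then $\mathbb E(\zeta_j'|\mathcal F_j)\to0$ almost surely. Applying the strong law along each residue class modulo $L$, we get $\frac1n\sum_{j\le n}\zeta_j'\to0$.

The indices with $\zeta_j=1$ and $\zeta_j'=0$ are more than $L$ apart. So $\limsup_n\frac1n\sum_{j\le n}\zeta_j\le1/L$ almost surely, and $L$ is arbitrary. ∎

## 8 Problems

**8A** On which complete separable spaces does every integrable function obey the record law, for every measure? The class contains the ultrametric spaces and the finite-dimensional normed spaces. By 7A and 5Bb, it is a proper subclass of the $\sigma$-finite-dimensional spaces.

**8B** What is the corresponding class for bounded functions? By 7A and 7B, it properly includes the $\sigma$-finite-dimensional spaces.

**8C** For $\Phi(t)=t$, light spheres enlarge the class of 5B to the whole of $L^1$. Do they enlarge it for any $\Phi$ with $\Phi(t)/t\to\infty$?

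## References

Algoet P. & Györfi L. [99] 'Strong universal pointwise consistency of some regression function estimates', J. Multivariate Analysis 71 (1999) 125-144.

Assouad P. & Quentin de Gromard T. [06] 'Recouvrements, dérivation des mesures et dimensions', Rev. Mat. Iberoamericana 22 (2006) 893-953.

Fremlin D.H. [10] 'Problem GO', note, University of Essex, version of 30.10.10.

Györfi L., Pestov V.G., Walk H. & Weiss R. [26] 'On $k$-nearest-neighbor regression in metric spaces', arXiv:2610.41896.

Hochman M. [10] 'A ratio ergodic theorem for multiparameter non-singular actions', J. European Math. Soc. 12 (2010) 365-383.

Mycielski J. [p10] 'Learning theorems', note, 2010.

Nikishin E.M. [70] 'Resonance theorems and superlinear operators', Russian Math. Surveys 25:6 (1970) 125-187.

Pestov V.G. [25] 'Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III', arXiv:2512.17058.

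Preiss D. [83] 'Dimension of metrics and differentiation of measures', pp. 565-568 in *General Topology and its Relations to Modern Analysis and Algebra V*, Heldermann, 1983.

Shorrock R.W. [72] 'On record values and record times', J. Applied Probability 9 (1972) 316-326.

Stein E.M. & Weiss N.J. [69] 'On the convergence of Poisson integrals', Trans. Amer. Math. Soc. 140 (1969) 35-54.

Stone C.J. [77] 'Consistent nonparametric regression', Annals of Statistics 5 (1977) 595-645.

Walk H. [08] 'A universal strong law of large numbers for conditional expectations via nearest neighbors', J. Multivariate Analysis 99 (2008) 1035-1050.
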